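\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,mathtools,parskip,hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\epsilon\varepsilon
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\thesection}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Separating many balls with partly random neural networks, however narrow the gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that one ReLU layer with random weights and learned biases separates any two disjoint unions of altogether $N$ equal balls in $\R^n$ once its width exceeds a fixed polynomial in $N$ and $n$. The bound involves neither the radius nor the gap between the two classes, which may be zero, and one draw of the weights serves all configurations. Unequal radii cost a power of their ratio. A fully random layer also escapes the curse of dimensionality, whatever the radii, but it pays a power of the reciprocal gap. Neither extra factor can be avoided.
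\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we determine, up to the value of the exponent, how many neurons with random weights and learned biases it takes to separate $N$ red and blue balls in $\R^n$. The networks have one hidden ReLU layer and a learned linear output, and balls of the same color may overlap. Our main result, Theorem~\ref{thm:weights}, is that width
\[
(Nn\kappa)^C
\]
suffices, where $\kappa$ is the ratio of the largest radius to the smallest and $C$ is an absolute constant. A power of each of $N,n,\kappa$ is necessary. The gap $\delta$ between the colors does not enter, and red balls may touch blue ones. If the biases are instead uniform on $[-k,k]$, then width $(Nnk/\delta)^C$ suffices for arbitrary radii. A power of $k/\delta$ is then needed already for three unit balls, even if the directions of the hyperplanes are learned.

The question comes from Schavemaker \cite{schavemaker}, who computed the probability that one hyperplane separates two balls when its weight, its bias, or both are random. That paper suggests that partly random layers could combine the advantages of random and learned ones, and it proposes passing to many hyperplanes. Its formulas also show the obstacle. With a random weight and the best bias, the probability is at most $\mathcal Q^{(n-1)/2}$, where $\mathcal Q<1$ depends on the shape of the pair and vanishes when the balls touch. So for large or close balls we cannot wait for hyperplanes that separate pairs. The work has to be done by hyperplanes that cut through the balls.

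The best bounds we know of for many balls concern fully random layers, with Gaussian weights. Dirksen et al.\ \cite{dirksen} use two layers to separate balls of radius $r\lesssim\delta^2$ inside the unit ball. Their width is $N^{\mathrm{poly}(1/\delta)}$ times a factor exponential in $r^2n$. Ghosal et al.\ \cite{ghosal} need only one layer, but its width is exponential in the squared Gaussian width of the data. Liu and Yang \cite{liu} allow unions of convex sets and obtain two layers of width linear in $n$, at a cost exponential in $\delta^{-2}$ and in the number of sets in one class. For $N$ points at angular distance $\theta$, width of order $N/\theta$ is enough \cite{becchetti}. Networks with random weights and learned biases are known to be universal \cite{williams}, but that result gives no polynomial width. We know of no earlier bound polynomial in $N$ and $n$ for equal balls and one hidden layer, even with all parameters learned.

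Our starting point is the vertex of the double cone tangent to two balls, through which the optimal hyperplane of \cite{schavemaker} passes. We show that the color of a point is decided \emph{exactly} by an \emph{approximately} nearest vertex, and that a constant approximation factor suffices however small the gap is. We then build a network that performs this search. As in Indyk and Motwani \cite{indyk}, we project to logarithmic dimension \cite{jl}, where exponential costs are polynomial. As in approximate Voronoi diagrams \cite{harpeled}, few length scales matter. Local solutions are glued in the manner of Whitney \cite{whitney} and turned into neurons by Fourier inversion, following Barron \cite{barron}. Random projections have been combined with network approximation before, e.g.\ in \cite{karnik}.

After fixing notation in \S\ref{sec:setting}, we show in \S\ref{sec:biases} that random biases must pay for the gap. The construction occupies \S\S\ref{sec:vertices}--\ref{sec:placing}. It is applied to random weights in \S\ref{sec:weights} and to fully random layers in \S\ref{sec:fully}, and \S\ref{sec:discussion} compares the outcomes.

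\section{Setting}\label{sec:setting}

We keep the notation of \cite{schavemaker}: $(\cdot\mid\cdot)$ is the inner product, $\B[c,r]$ is an open ball, square brackets around a statement denote its indicator, and $n\geq2$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\begin{defn}
A \underline{configuration} consists of $N$ balls $\B[c_i,r_i]\subset\R^n$, indexed by two nonempty sets $I^+$ and $I^-$, such that the unions $X^\pm=\bigcup_{i\in I^\pm}\B[c_i,r_i]$ are disjoint. Its \underline{gap} is $\delta=\dist(X^+,X^-)\geq0$ and its \underline{ratio} is $\max_ir_i/\min_ir_i$.
\end{defn}

Let $\rho(t)=\max(t,0)$ and $\phi_{w,b}(x)=\rho((w\mid x)-b)$. A \underline{network} of width $m$ is a function
\[
F=\sum_{j=1}^ma_j\phi_{w_j,b_j}
\]
with weights $w_j\in\sphere^{n-1}$, biases $b_j\in\R$ and coefficients $a_j\in\R$. It \underline{separates} a configuration if $F>0$ on $X^+$ and $F<0$ on $X^-$.

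Random weights are uniform on $\sphere^{n-1}$ and random biases are uniform on $[-k,k]$, all independently. Parameters that are not random are \underline{learned}: they may depend on the configuration and on the random parameters. The coefficients are always learned. Whenever the biases are random, we assume that $X^\pm\subset\B[0,k]$.

For $f$ differentiable at $v$, we write
\[
T_vf(x)=f(v)+(\nabla f(v)\mid x-v),\qquad R_vf=f-T_vf
\]
for its tangent and its remainder. If $b\neq(w\mid v)$, then
\begin{equation}\label{eq:neuron}
R_v\phi_{w,b}(x)=\lvert(w\mid x)-b\rvert\,\bigl[b\text{ lies between }(w\mid v)\text{ and }(w\mid x)\bigr].
\end{equation}

\begin{defn}
Let $\gamma$ be a standard Gaussian vector in $\R^n$. A function $f\in C^1(\R^n)$ belongs to $\mathcal R(B)$ if there is a measurable $g$ with $\lvert g\rvert\leq B$ such that
\[
R_vf(x)=\E\int_\R g(\gamma,b)R_v\phi_{\gamma,b}(x)\,db\qquad\text{for all }v,x\in\R^n.
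\]
\end{defn}

Up to affine terms, these are infinitely wide networks with bounded coefficients. By \eqref{eq:neuron} they satisfy $\lvert R_vf(x)\rvert\leq B\lvert x-v\rvert^2/2$.

\section{Random biases}\label{sec:biases}

We begin with the simplest of our results, which shows what learning the biases has to overcome.

\begin{thm}\label{thm:biases}
Let $0<\delta\leq\frac14$ and $k\geq5$. There is a configuration of three unit balls with gap $\delta$ such that $m$ random biases can be completed to a separating network with probability at most $3m\sqrt\delta/k$.
\end{thm}
\begin{proof}
Let $\cos\theta=1-2\delta$ and $e_\pm=\pm e_1\sin\theta+e_2\cos\theta$. Take $\B[-e_2,1]$ as the positive ball and $\B[-e_2+(2+\delta)e_\pm,1]$ as the negative ones. The points $x_\pm=-e_2+(1+2\delta)e_\pm$ lie in $X^-$, whereas their midpoint $-4\delta^2e_2$ lies in $X^+$. A separating network is therefore not affine on the segment joining them, so one of its hyperplanes meets that segment. Since $\lvert x_\pm\rvert^2=4\delta+12\delta^2\leq9\delta$, some bias satisfies $\lvert b_j\rvert\leq3\sqrt\delta$. Now take a union bound.
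\end{proof}

\section{Vertices}\label{sec:vertices}

To a configuration we attach the functions
\[
u_i(x)=\frac{\lvert x-c_i\rvert^2-r_i^2}{r_i},\qquad u_\pm=\min_{i\in I^\pm}u_i,
\]
so that $X^\pm=\{u_\pm<0\}$. For a pair $l=(i,j)\in I^+\times I^-$ put
\[
D_l=u_i+u_j,\qquad q_l=u_j-u_i,\qquad \alpha_l=\frac1{r_i}+\frac1{r_j},\qquad v_l=\frac{r_jc_i+r_ic_j}{r_i+r_j},
\]
and let $D=\min_lD_l=u_++u_-$.

\begin{thm}\label{thm:vertices}
There are $h_l\geq0$ with $\alpha_lh_l^2\geq2\delta$ such that, for all $l,l'$,
\begin{equation}\label{eq:family}
D_l(x)=\alpha_l\bigl(\lvert x-v_l\rvert^2+h_l^2\bigr),\qquad\lvert q_l-q_{l'}\rvert\leq D_l+D_{l'}.
\end{equation}
If functions $p_l\geq0$ satisfy
\begin{equation}\label{eq:select}
\sum_lp_l=1,\qquad\sum_lp_lD_l\leq\tfrac32D,
\end{equation}
then $f=\sum_lp_lq_l$ satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12D-2u_+\leq f\leq2u_--\tfrac12D.
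\end{equation}
In particular, $\pm f>D/2\geq0$ on $X^\pm$.
\end{thm}
\begin{rem}
The point $v_l$ is the cone vertex of \cite[Thm IV]{schavemaker}. Inequality \eqref{eq:sandwich} places $f$ between a semiconvex and a semiconcave function, as in Ilmanen's lemma \cite{ilmanen}. Our task is to do so with few neurons.
\end{rem}
\begin{proof}
Completing the square gives
\[
D_l(x)=\alpha_l\lvert x-v_l\rvert^2+\frac{\lvert c_i-c_j\rvert^2-(r_i+r_j)^2}{r_i+r_j},
\]
and the last term is at least $2\delta$ because $\lvert c_i-c_j\rvert\geq r_i+r_j+\delta$. Next, $u_j-u_-$ and $u_i-u_+$ are nonnegative, so their difference is bounded by their sum:
\[
\lvert q_l-(u_--u_+)\rvert\leq D_l-D.
\]
As $D\geq0$, this proves \eqref{eq:family}. Averaging over $l$ yields $\lvert f-(u_--u_+)\rvert\leq D/2$. That is \eqref{eq:sandwich}, since $u_--u_+=D-2u_+=2u_--D$.
\end{proof}

\section{Selecting a vertex}\label{sec:selecting}

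We now achieve \eqref{eq:select} with what is nearly an infinitely wide network. The result is stated for abstract $D_l$ and $q_l$ because \S\ref{sec:placing} needs it a second time.

\begin{thm}\label{thm:selecting}
Let $M\geq2$ and $\kappa\geq1$. Suppose that at most $M$ pairs of functions $D_l,q_l$ on $\R^n$ satisfy \eqref{eq:family} with $1\leq\alpha_l\leq\kappa$, and let $D=\min_lD_l$. Suppose that each $q_l$ is an affine function plus a multiple of $\lvert x\rvert^2$ with coefficient in $[-\kappa,\kappa]$.

Then there are $p_l\geq0$ satisfying \eqref{eq:select} such that $f=\sum_lp_lq_l$ is $C^2$ and has the following property. For every $\epsilon\in(0,1]$ there is an $f_\epsilon\in\mathcal R((M\kappa/\epsilon)^C)$ with
\[
\lvert R_v(f-f_\epsilon)(x)\rvert\leq\epsilon\lvert x-v\rvert^2\qquad\text{for all }v,x\in\R^n.
\]
In particular, $\lvert R_vf(x)\rvert\leq(M\kappa)^C\lvert x-v\rvert^2$.
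\end{thm}
\begin{proof}
Number the indices so that $\alpha_1\leq\alpha_2\leq\cdots$. Identify $x\in\R^n$ with $(x,0)\in\R^{n+M}$ and put $\hat v_l=(v_l,h_le_l)$. Then $D_l(x)=\alpha_l\lvert x-\hat v_l\rvert^2$ and
\begin{equation}\label{eq:lift}
\lvert\hat v_l-\hat v_{l'}\rvert^2=\lvert v_l-v_{l'}\rvert^2+h_l^2+h_{l'}^2\qquad(l\neq l').
\end{equation}
If several $\hat v_l$ coincide, we keep the first and set $p_l=0$ for the rest. This does not change $D$.

\emph{Projecting.} Let $G$ be a $d\times(n+M)$ matrix with independent $\mathcal N(0,1/d)$ entries. For $y\neq0$, the ratio $\lvert Gy\rvert^2/\lvert y\rvert^2$ is distributed as $\chi_d^2/d$. By Chernoff's bound it leaves $[1/t,t]$ with probability at most $2t^{-cd}$ whenever $t\geq1.1$. Hence we can fix $d=\lceil C\log M\rceil\geq8$ so that two things hold. First, the event
\[
\mathcal G=\bigl\{\lvert G\hat v_l-G\hat v_{l'}\rvert\geq\tfrac12\lvert\hat v_l-\hat v_{l'}\rvert\text{ for all }l,l'\bigr\}
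\]
has probability at least $0.99$. Second, for each $x$ we have $\E\Delta_x^2\leq1.3$, where $\Delta_x\geq1$ is the largest factor by which $G$ increases or decreases any $\lvert x-\hat v_l\rvert^2$.

\emph{A partition of unity on $\R^d$.} Fix $G\in\mathcal G$. Let $z_l=G\hat v_l$ and let $Z$ be the set of these distinct points. The letter $s$ will run over $2^{\mathbb Z}$. Fix a smooth probability density $\zeta$ supported in $[-1,1]$ and put
\[
\zeta_s(z)=\prod_{i=1}^d\frac{\sqrt d}s\,\zeta\Bigl(\frac{\sqrt d}s(e_i\mid z)\Bigr).
\]
This is a probability density supported in $\{\lvert z\rvert\leq s\}$.

Go through the indices in order, keeping $l$ if $z_l$ is farther than $s$ from all points kept so far, and call the resulting set $Y_s$. Every $l'$ then has a representative $l''\in Y_s$ with $\lvert z_{l'}-z_{l''}\rvert\leq s$ and $\alpha_{l''}\leq\alpha_{l'}$. Let $U_{s,l}$ be the set of $z$ for which $l$ is the first minimizer in $Y_s$ of $\alpha_l\lvert z-z_l\rvert^2$; it is empty if $l\notin Y_s$. Define
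\[
P_{s,l}=\mathbf 1_{U_{s,l}}*\zeta_s,\qquad\chi_s=\mathbf 1_{\{\dist(\cdot,Z)\leq100s\}}*\zeta_s.
\]
The function $\chi_s$ is $1$ within distance $99s$ of $Z$ and $0$ beyond distance $101s$. So the functions
\[
P_l=\sum_s(\chi_{2s}-\chi_s)P_{s,l}\quad\text{off }Z,\qquad P_l(z_{l'})=[l=l']
\]
are nonnegative and sum to $1$.

Suppose that $P_l(z)>0$ and $z\notin Z$. Then, for some $s$, we have $\dist(z,Z)\geq99s$ and there is a point of $U_{s,l}$ within $s$ of $z$. Comparing $l$ with the representative of any $l'$ at that point gives
\[
\sqrt{\alpha_l}\,(\lvert z-z_l\rvert-s)\leq\sqrt{\alpha_{l'}}\,(\lvert z-z_{l'}\rvert+2s).
\]
As $(101/98)^2<1.1$, it follows that $\alpha_l\lvert z-z_l\rvert^2\leq1.1\,\alpha_{l'}\lvert z-z_{l'}\rvert^2$. This is trivial for $z\in Z$. Thus $P_l(Gx)>0$ implies $D_l(x)\leq1.1\,\Delta_x^2D(x)$. Since $1.1\cdot1.3/0.99<3/2$, the functions
\[
p_l(x)=\E\bigl(P_l(Gx)\bigm|\mathcal G\bigr)
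\]
satisfy \eqref{eq:select}.

\emph{Few scales matter.} For large $s$ we have $Y_s=\{1\}$. Summation by parts therefore gives
\[
P_l=[l=1]+\sum_s\chi_{2s}(P_{s,l}-P_{2s,l}).
\]
This holds on $Z$ too, where the sum telescopes. Split $\{\dist(\cdot,Z)\leq200s\}$ according to the first nearest point $z_{l'}$. Convolving the pieces with $\zeta_{2s}$ gives $\chi_{2s}=\sum_{l'}\chi_{2s,l'}$, with $\chi_{2s,l'}$ supported within $202s$ of $z_{l'}$. Put $\Phi_{s,l,l'}=\chi_{2s,l'}(P_{s,l}-P_{2s,l})$. Because $\sum_l\Phi_{s,l,l'}=0$,
\begin{equation}\label{eq:terms}
\sum_lP_l(Gx)q_l(x)=q_1(x)+\sum_s\sum_{l\neq l'}\Phi_{s,l,l'}(Gx)\,(q_l-q_{l'})(x).
\end{equation}

Suppose that $\chi_{2s,l'}$ and $P_{s,l}+P_{2s,l}$ are both nonzero at some point. Then some $z'\in U_{s,l}\cup U_{2s,l}$ lies within $204s$ of $z_{l'}$, hence within $206s$ of its representative. So $\lvert z'-z_l\rvert\leq206\sqrt\kappa\,s$ and
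\begin{equation}\label{eq:near}
\lvert z_l-z_{l'}\rvert\leq As,\qquad A=410\sqrt\kappa.
\end{equation}
Now assume that no distance between points of $Z$ lies in $(s,As]$. Then $Z$ splits into clusters of diameter at most $s$ that are more than $As$ apart, and $Y_s=Y_{2s}$ consists of the first index of each cluster. By \eqref{eq:near}, wherever $\chi_{2s,l'}\neq0$ both $P_{s,l}$ and $P_{2s,l}$ equal $1$ for the representative of $l'$ and $0$ for every other $l$. All terms of scale $s$ then vanish. Consequently at most $M^2\log_2(2A)$ scales contribute to \eqref{eq:terms}.

\emph{The form of one term.} Consider a nonzero term of \eqref{eq:terms}, and let
\[
y=(x-v_{l'})/s,\qquad\hat y=(x-\hat v_{l'})/s,\qquad\Psi(z)=\Phi_{s,l,l'}(z_{l'}+sz).
\]
The function $\Psi$ is supported in $\{\lvert z\rvert\leq202\}$. Differentiating the mollifiers and using Leibniz's rule, we get
\begin{equation}\label{eq:derivatives}
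\lvert\partial^\mu\Psi\rvert\leq2(C\sqrt d)^{\mu_1+\dots+\mu_d}\qquad\text{for all }\mu\in\{0,\dots,4\}^d.
\end{equation}
On $\mathcal G$, \eqref{eq:near} bounds \eqref{eq:lift} by $4A^2s^2$. So \eqref{eq:family} yields $\lvert q_l-q_{l'}\rvert\leq C\kappa^2s^2(\lvert y\rvert^2+1)$, and hence
\[
(q_l-q_{l'})(x)=s^2\bigl(\nu_2\lvert y\rvert^2+\nu_1(e'\mid y)+\nu_0\bigr),\qquad\lvert e'\rvert=1,\quad\lvert\nu_i\rvert\leq C\kappa^2.
\]
Let $\gamma'$ be a standard Gaussian vector in $\R^n$, independent of $G$. The bracket is the mean over $\gamma'$ of $\omega((\gamma'\mid y))$, where
\[
\omega(t)=\nu_2t^2+\nu_1\sqrt{\pi/2}\,\sgn(e'\mid\gamma')\,t+\nu_0.
\]
Thus $f-q_1$ is the expectation, given $\mathcal G$, of a sum of at most $(M\kappa)^C$ terms
\begin{equation}\label{eq:atom}
s^2\,\Psi(G\hat y)\,\omega((\gamma'\mid y)).
\end{equation}
On $\mathcal G$ the contributing scales are bounded below by a positive constant and above by a multiple of $\lVert G\rVert$. Locally in $x$, the terms and their derivatives are therefore bounded by polynomials in $\lVert G\rVert$ and $\lvert\gamma'\rvert$. So $f$ is $C^2$, and we may differentiate under the expectation.

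\emph{Truncating.} Fix a smooth $\psi$ that is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $H\geq1$, define $f_\epsilon$ by replacing each $\omega$ in \eqref{eq:atom} with $\omega_H(t)=\omega(t)\psi(t/H)$. The function $\omega-\omega_H$ and its first two derivatives are at most $C\kappa^2\lvert t\rvert^3/H$ in modulus. Recall also that $\Psi(G\hat y)$ vanishes unless $\lvert G\hat y\rvert\leq202$. So the replacement changes the second derivative of \eqref{eq:atom} in $x$, along a unit vector $e$, by at most
\[
\frac{C\kappa^2d^2}H\bigl(1+\lvert Ge\rvert+\lvert(\gamma'\mid e)\rvert\bigr)^2\biggl(\frac{\lvert(\gamma'\mid y)\rvert}{\lvert G\hat y\rvert}\biggr)^3,
\]
where $0/0=0$. The last quotient does not depend on $s$. Since $\lvert y\rvert\leq\lvert\hat y\rvert$ and $d\geq8$, its sixth moment is at most $C$. By Cauchy--Schwarz, the Hessian of $f-f_\epsilon$ has norm at most $(M\kappa)^C/H$ everywhere. We choose $H=(M\kappa)^C/\epsilon$, which gives the required bound on $R_v(f-f_\epsilon)$.

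\emph{Passing to neurons.} By Fourier inversion,
\[
\Psi(z)=\int_{\R^d}\hat\Psi(\xi)e^{\mathrm i\sqrt d(\xi\mid z)}\,d\xi,\qquad\hat\Psi(\xi)=\Bigl(\frac{\sqrt d}{2\pi}\Bigr)^d\int_{\R^d}\Psi(z)e^{-\mathrm i\sqrt d(\xi\mid z)}\,dz,
\]
and likewise $\omega_H(t)=\int\hat\omega_H(\tau)e^{\mathrm i\tau t}\,d\tau$. The support of $\Psi$ has volume at most $(C/\sqrt d)^d$. Integration by parts and \eqref{eq:derivatives} thus give
\[
\lvert\hat\Psi(\xi)\hat\omega_H(\tau)\rvert\leq C^d\kappa^2H^3J(\xi,\tau),\qquad J(\xi,\tau)=\frac1{1+\tau^4}\prod_{i=1}^d\frac1{1+\xi_i^4}.
\]
Let $G_0$ consist of the first $n$ columns of $G$, and put
\[
\lambda=\sqrt{\lvert\xi\rvert^2+\tau^2},\qquad\gamma=(\sqrt d\,G_0^{\mathsf T}\xi+\tau\gamma')/\lambda.
\]
Each truncated term is the integral over $(\xi,\tau)$ of $s^2\hat\Psi(\xi)\hat\omega_H(\tau)e^{\mathrm i\lambda(\gamma\mid x)/s}$ times a unimodular factor independent of $x$. As a function of $(\gamma\mid x)$, this integrand has second derivative at most $C^d\kappa^2H^3\lambda^2J$ in modulus, whatever $s$ is.

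We have $\int\lambda^2J\leq C^d$. Draw $(\xi,\tau)$ with density proportional to $\lambda^2J$, independently of $\gamma'$ and of the unconditioned $G$. Then $\gamma$ is standard Gaussian. Divide the integrands by this density, sum over the terms, multiply by $\mathbf 1_{\mathcal G}/\P(\mathcal G)$ and take real parts. The quadratic part of $q_1$ is covered by $\lvert x\rvert^2=\E(\gamma\mid x)^2$. We obtain a random function $\Theta$ of one variable such that, up to an affine function,
\[
f_\epsilon(x)=\E\,\Theta((\gamma\mid x)),\qquad\lvert\Theta''\rvert\leq C^d(M\kappa H)^C\leq(M\kappa/\epsilon)^C.
\]
By Taylor's formula and \eqref{eq:neuron}, $R_vf_\epsilon(x)=\E\int\Theta''(b)R_v\phi_{\gamma,b}(x)\,db$. It remains to take $g(w,b)=\E(\Theta''(b)\mid\gamma=w)$.
\end{proof}

\section{Placing the biases}\label{sec:placing}

Near a point $v$ where two balls touch, the permitted error is of order $\lvert x-v\rvert^2$. A piecewise affine function cannot in general follow $f$ that closely. We therefore let the network follow $f$ on a prescribed list of length scales and fade slowly into the tangent $T_vf$ away from them.

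\begin{thm}\label{thm:placing}
Let $f,M,\kappa$ be as in Theorem~\ref{thm:selecting} and let $0<\epsilon\leq\frac14$. Let $V\subset\R^n$ and $S\subset(0,\infty)$ be nonempty sets of at most $M$ elements each, where $S$ contains all nonzero distances between points of $V$. There is a function $\Lambda:[0,\infty)\to[0,1]$, equal to $1$ on $[\epsilon s,s/\epsilon]$ for every $s\in S$, with the following property.

If $m\geq(Mn\kappa/\epsilon)^C$, then with probability at least $\frac12$ there is a function $F$, the sum of an affine function and a network with $m$ random weights, such that
\begin{equation}\label{eq:fade}
\bigl\lvert F(x)-T_vf(x)-\Lambda(\lvert x-v\rvert)R_vf(x)\bigr\rvert\leq\epsilon\lvert x-v\rvert^2\qquad\text{for all }v\in V,\ x\in\R^n.
\end{equation}
\end{thm}
\begin{proof}
As $\rho$ is positively homogeneous, we may use standard Gaussian weights. For an $L\geq\log(1/\epsilon)$ to be chosen, let $\Lambda$ be the logarithmic cutoff given by $\Lambda(0)=0$ and
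\[
\Lambda(t)=\min\bigl\{1,\rho\bigl(2-\dist(\log t,\log S)/L\bigr)\bigr\}.
\]
For $F$ and $f^*$ differentiable at the points of $V$, write
\[
\err(F,f^*)=\sup_{v\in V,\,x\neq v}\frac{\lvert R_vF(x)-\Lambda(\lvert x-v\rvert)R_vf^*(x)\rvert}{\lvert x-v\rvert^2}.
\]
We first match remainders and then tangents.

\emph{Remainders.} Let $\beta=\beta(w,b)=\min_{v\in V}\lvert(w\mid v)-b\rvert$. For every $w$,
\[
\int_\R[\Lambda(\beta)>0]\,\frac{db}\beta\leq2\lvert V\rvert\cdot4L\lvert S\rvert\leq K,\qquad K=8M^2L.
\]
Given the weight $\gamma_j$, draw $b_j$ from the subprobability density $[\Lambda(\beta)>0]/(K\beta)$. With the remaining probability the neuron gets coefficient $0$. Almost surely no hyperplane in use meets $V$. For $f^*\in\mathcal R(B)$, represented by $g$, take
\[
F=\frac1m\sum_ja_j\phi_{\gamma_j,b_j},\qquad a_j=\bigl(K\beta\Lambda(\beta)g\bigr)(\gamma_j,b_j).
\]
Note that the hyperplanes do not depend on $f^*$.

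Fix $v\in V$ and $x\neq v$, and let $t=\lvert x-v\rvert$ and $\tau=\lvert(\gamma\mid x-v)\rvert$. By \eqref{eq:neuron}, the function $b\mapsto R_v\phi_{\gamma,b}(x)$ is at most $\tau$ and is supported on an interval of length $\tau$. On that interval $\beta\leq\tau$, and the integral of $\log(\tau/\beta)$ over it is at most $\lvert V\rvert\int_{-\tau}^\tau\log(\tau/\lvert b\rvert)\,db\leq2M\tau$. Moreover $\lvert\Lambda(\beta)-\Lambda(t)\rvert\leq\lvert\log(\beta/t)\rvert/L$. Therefore
\begin{align*}
\lvert\E R_vF(x)-\Lambda(t)R_vf^*(x)\rvert&=\Bigl\lvert\E\int(\Lambda(\beta)-\Lambda(t))\,g(\gamma,b)R_v\phi_{\gamma,b}(x)\,db\Bigr\rvert\\
&\leq\frac BL\,\E\bigl(\tau^2(2M+\lvert\log(\tau/t)\rvert)\bigr)\leq\frac{CBM}Lt^2.
\end{align*}

Next, $R_vF(x)/t^2$ is an empirical mean of the function
\[
(w,b,a)\longmapsto\bigl([(w\mid x)>b]-[(w\mid v)>b]\bigr)\,\frac{(aw\mid x)-ab}{t^2}.
\]
Because $\beta\leq\tau$ wherever it is nonzero, its modulus is almost surely at most $KB\lvert w\rvert^2$, for all $v$ and $x$ at once. Its subgraph is a fixed Boolean combination of boundedly many linear inequalities in $(w,b,aw,ab)$ and the ordinate. So, as $v$ and $x$ vary, the subgraphs have VC dimension at most $Cn$. For a class with subgraph dimension $\nu$, the expected largest deviation of an empirical mean from the true mean is at most $C\sqrt{\nu/m}$ times the $L^2$ norm of the envelope \cite[Thms 2.6.7 and 2.14.1]{vaart}. Altogether,
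\[
\E\err(F,f^*)\leq CB\Bigl(\frac ML+\frac{M^2Ln^{3/2}}{\sqrt m}\Bigr).
\]

Let $\epsilon'=c\epsilon/(Mn)^2$, $B=(M\kappa/\epsilon')^C$ and $L=BM/\epsilon'$. For $m$ as in the statement, the right side is at most $C\epsilon'$. Now let $f^*$ be any fixed function produced by Theorem~\ref{thm:selecting} with parameters $M,\kappa$. Applying the above to $f^*_{\epsilon'}$, we obtain a network $F$ on our hyperplanes with
\begin{equation}\label{eq:expected}
\E\err(F,f^*)\leq C\epsilon'.
\end{equation}

\emph{Tangents.} Let $\mathcal E$ be the space of families $q=(q_v)_{v\in V}$ of affine functions, modulo constant families, with the norm
\[
\lVert q\rVert=\max_{v\neq v'}\sup_x\frac{\lvert q_v(x)-q_{v'}(x)\rvert}{\lvert x-v\rvert^2+\lvert x-v'\rvert^2}.
\]
Its dimension is less than $2Mn$. Write $TF=(T_vF)_{v\in V}$. We claim that
\begin{equation}\label{eq:tangents}
\lVert T(F-f^*)\rVert\leq C\err(F,f^*).
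\end{equation}
Indeed, $(T_v-T_{v'})(F-f^*)=(R_{v'}-R_v)(F-f^*)$. On the ball $\B[\frac{v+v'}2,\frac14\lvert v-v'\rvert]$ both cutoffs equal $1$, so there this function is at most $2\err(F,f^*)\lvert v-v'\rvert^2$ in modulus. Being affine, it is then at most $C\err(F,f^*)(\lvert x-v\rvert^2+\lvert x-v'\rvert^2)$ in modulus everywhere.

Choose an Auerbach basis $(q^i)$ of $\mathcal E$, that is, a basis of unit vectors whose coordinate functionals have norm $1$. Apply Theorem~\ref{thm:selecting} to a representative of each $q^i$, with $D_v(x)=\lvert x-v\rvert^2$. By \eqref{eq:family} and \eqref{eq:select}, the resulting function $f^i$ satisfies
\[
\lvert f^i-q^i_v\rvert\leq\tfrac32D+D_v\leq\tfrac52\lvert x-v\rvert^2.
\]
Hence $Tf^i=q^i$ and $\lvert R_vf^i(x)\rvert\leq\frac52\lvert x-v\rvert^2$ for $v\in V$.

By \eqref{eq:expected} and Markov's inequality, with probability at least $\frac12$ there are networks $F^0$ and $F^i$ on the same $m$ hyperplanes for which $\err(F^0,f)$ and all $\err(F^i,f^i)$ are at most $\epsilon''=CMn\epsilon'$. If $c$ is small enough, then $\lvert R_vF^i(x)\rvert\leq3\lvert x-v\rvert^2$, and by \eqref{eq:tangents} the linear map $q^i\mapsto TF^i$ is within $\frac12$ of the identity of $\mathcal E$. It is thus invertible, with inverse of norm at most $2$. Since $\lVert T(f-F^0)\rVert\leq C\epsilon''$, we can write
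\[
T(f-F^0)=\sum_i\lambda_iTF^i\quad\text{in }\mathcal E,\qquad\lvert\lambda_i\rvert\leq C\epsilon''.
\]
Adding a suitable affine function to $F^0+\sum_i\lambda_iF^i$ now gives an $F$ with $T_vF=T_vf$ for all $v\in V$ and $\err(F,f)\leq CMn\epsilon''\leq\epsilon$. This is \eqref{eq:fade}.
\end{proof}

\section{Random weights}\label{sec:weights}

We are ready for the main result.

\begin{thm}\label{thm:weights}
Let $N\geq2$, $\kappa\geq1$ and $0<\eta<1$, and draw $m$ random weights.
\begin{enumerate}
\item[(i)] If $m\geq(Nn\kappa)^C\log(2/\eta)$, then with probability at least $1-\eta$ \emph{every} configuration of at most $N$ balls in $\R^n$ with ratio at most $\kappa$ is separated by a network with these weights.
\item[(ii)] Let $n\geq3$ and $N\geq4$. If each such configuration is separated by a network with these weights with probability at least $\frac12$, then $m\geq c\max\{N,n,\kappa^{1/14}\}$.
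\end{enumerate}
\end{thm}
\begin{proof}[Proof of (i)]
We first treat a fixed configuration. By scaling we may assume that the radii lie in $[2/\kappa,2]$, so that $1\leq\alpha_l\leq\kappa$. Apply Theorem~\ref{thm:selecting} with $M=N^4$ to the functions of \S\ref{sec:vertices}. We get an $f$ that satisfies \eqref{eq:sandwich}, and a $B$ with $\kappa\leq B\leq(N\kappa)^C$ such that $\lvert R_vf(x)\rvert\leq B\lvert x-v\rvert^2$ for all $v,x$.

Let $V$ be the set of vertices $v_l$. Let $S$ consist of $1$, the nonzero $h_l$, and the nonzero distances between vertices. Take $F$ from Theorem~\ref{thm:placing} with $\epsilon=1/(12B)$. We show that $F>0$ on $X^+$; the argument for $X^-$ is symmetric.

Let $x\in X^+$, let $v$ be a nearest vertex, and put $t=\lvert x-v\rvert$. Then $f(x)>D(x)/2\geq t^2/2$, and \eqref{eq:fade} gives
\[
F(x)\geq\Lambda(t)f(x)+(1-\Lambda(t))T_vf(x)-\epsilon t^2.
\]
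This is positive if $t=0$ or $\Lambda(t)=1$. Otherwise $S$ misses $[\epsilon t,t/\epsilon]$, and it suffices to prove that
\begin{equation}\label{eq:tangentok}
T_vf(x)\geq t^2/2.
\end{equation}
If $D(x)>4Bt^2$, then $T_vf(x)\geq D(x)/2-Bt^2\geq t^2$ and we are done.

So let $D(x)\leq4Bt^2$, and let $l=(i,j)$ attain $D(x)$. Then $u_i(x)=u_+(x)<0$. By \eqref{eq:family}, both $\lvert v-v_l\rvert$ and $h_l$ are at most $3Bt<t/\epsilon$. Each of them is $0$ or belongs to $S$, so both are in fact less than $\epsilon t$. By \eqref{eq:sandwich}, the function $\sigma=f+2u_i$ satisfies $0\leq\sigma\leq2D_l$, whence $\sigma(v)\leq4\kappa\epsilon^2t^2$. For all $y$ we also have
\[
0\leq\sigma(y)\leq T_v\sigma(y)+2B\lvert y-v\rvert^2.
\]
Minimizing over $y$ gives $\lvert\nabla\sigma(v)\rvert^2\leq8B\sigma(v)\leq(6B\epsilon t)^2=(t/2)^2$. Thus $T_v\sigma(x)\geq-t^2/2$. Finally $T_vu_i(x)=u_i(x)-t^2/r_i\leq-t^2/2$, and \eqref{eq:tangentok} follows from $T_vf=T_v\sigma-2T_vu_i$.

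The affine part of $F$ costs $n+1$ further neurons. Their weights almost surely span $\R^n$, so for suitable very negative biases they span the affine functions on the bounded set $X^+\cup X^-$. Hence there is an integer $m_0$ with $Nn\leq m_0\leq(Nn\kappa)^C$ such that $m_0$ random weights serve any fixed configuration with probability at least $\frac12$.

To serve all configurations at once, we bound a VC dimension by the method of Goldberg and Jerrum \cite{goldberg}. Repeating balls if necessary, encode the centers, radii and labels by $p\in\R^{N(n+2)}$. Let $\mathcal W_p$ be the set of $m_0$-tuples of weights that serve $p$. Membership of $(w_j)$ in $\mathcal W_p$ reads
\[
\exists\,a,b\in\R^{m_0}\ \ \forall\,x\in\R^n,\,y\in\R^{m_0}:\quad\bigl(x\in X^\pm\text{ and }y_j=\phi_{w_j,b_j}(x)\text{ for all }j\bigr)\Rightarrow\pm(a\mid y)>0.
\]
This formula has two quantifier blocks and $O(m_0)$ polynomials of degree at most $2$ in $O(m_0)$ variables. With two blocks, quantifier elimination produces polynomials whose number and degrees are at most exponential in a power of these sizes \cite{renegar}. So for fixed weights, membership is determined by the signs of at most $2^{m_0^C}$ polynomials in $p$ of degree at most $2^{m_0^C}$.

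By Warren's bound, $s$ polynomials of degree at most $\Delta$ in $\ell\leq s$ variables have at most $(8e\Delta s/\ell)^\ell$ sign patterns \cite{goldberg}. If the sets $\mathcal W_p$ shatter $\nu$ tuples, then $2^\nu\leq(\nu2^{m_0^C})^{N(n+2)}$, so $\nu\leq m_0^C$. In a family of VC dimension $\nu$, with probability at least $1-\eta$ every member of measure at least $\frac12$ contains one of $C(\nu+\log(2/\eta))$ independent samples \cite{blumer}. We split the $m$ weights into that many tuples and give unused neurons coefficient $0$.
\end{proof}

\begin{proof}[Proof of (ii)]
On a line, a network has at most $m+1$ affine pieces. So $N$ collinear unit balls of alternating colors force $m\geq N-2$.

Next take two touching unit balls. If $m<n$, the difference of their centers almost surely lies outside the span of the weights. The projections of the balls onto this span then overlap, and no network with these weights separates them. Hence $m\geq n$.

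For the last bound let $\kappa>1$ and
\[
X^+=\B[-(\kappa+2)e_3,\kappa]\cup\B[e_3,1],\qquad X^-=-X^+.
\]
Restrict a separating network $F$ to $\R^3$, with points $(y,t)\in\R^2\times\R$. After rescaling the neurons,
\[
F(y,t)=\sum_ja_j\rho\bigl((\theta_j\mid y)+\tau_jt-b_j\bigr),
\]
where $\lvert\theta_j\rvert=1$ and the directions of the $(\theta_j,\tau_j)$ are independent and uniform on $\sphere^2$. Let $A=10m^2$. Each of the events $\lvert\tau_j\rvert>A$ and $\lvert\sin\angle(\theta_i,\theta_j)\rvert<1/A$, $i\neq j$, has probability at most $1/A$. So with probability at least $0.9$ none occurs, and we may assume this. Put $\mu(s)=\max\{\lvert a_j\rvert:\lvert b_j\rvert\leq s\}$, with $\max\varnothing=0$.

Consider the cylinder $\lvert y\rvert\leq s$, $\lvert t\rvert\leq3$, where $0\leq s\leq\sqrt\kappa$. Neurons with $\lvert b_j\rvert>s+3A$ are affine on it, so any two vertical slopes of $F$ in it differ by at most $mA\mu(s+3A)$. Both signs occur among these slopes, because $F(0,t)$ has signs $+,-,+$ at $t=-3,-1,1$. In particular $\mu(3A)>0$. The two large balls force $F(y,-3)>0>F(y,3)$, so $F$ has a zero on every vertical segment of the cylinder. Therefore
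\begin{equation}\label{eq:flat}
\lvert F(y,0)\rvert\leq3mA\mu(s+3A)\qquad(\lvert y\rvert\leq s\leq\sqrt\kappa).
\end{equation}

Let $h=24mA$ and suppose that $\lvert b_j\rvert\leq s$. On the line $(\theta_j\mid y)=b_j$, the points within $h$ of the line of another neuron form an interval of length at most $2hA$. So this line contains a point $y$ with $\lvert y\rvert\leq s+mhA$ that is farther than $h$ from all the other lines. At that point,
\[
F(y+h\theta_j,0)-2F(y,0)+F(y-h\theta_j,0)=ha_j.
\]
Let $\ell=mhA+h+3A\leq Cm^6$. By \eqref{eq:flat}, $2\mu(s)\leq\mu(s+\ell)$ whenever $s+\ell\leq\sqrt\kappa$. But $\mu$ takes at most $m$ positive values. Hence $3A+m\ell>\sqrt\kappa$, that is, $m\geq c\kappa^{1/14}$.
\end{proof}

\section{Fully random case}\label{sec:fully}

With a positive gap, uniform approximation of $f$ is enough, and the biases need no placing.

\begin{thm}\label{thm:fully}
Consider a configuration of $N$ balls in $\B[0,k]$ with arbitrary radii and gap $\delta>0$. Let $0<\eta<1$ and $m\geq(Nnk/\delta)^C\log(2/\eta)$. With probability at least $1-\eta$, it is separated by a network with $m$ random weights and random biases.
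\end{thm}
\begin{proof}
Scale so that $k=1$, and enlarge every radius by $\delta/4$. The new radii lie in $[2/\kappa,2]$ with $\kappa=8/\delta$, and the new gap is $\delta/2$. Theorems~\ref{thm:vertices} and~\ref{thm:selecting} give an $f$ with $\pm f\geq\delta/2$ on $X^\pm$. On the unit ball we have $\lvert f\rvert\leq\max_l\lvert q_l\rvert\leq C\kappa$, and so $\lvert T_0f\rvert\leq(N\kappa)^C$. With $\epsilon=\delta/8$, the function $\tilde f=T_0f+R_0f_\epsilon$ is within $\delta/8$ of $f$ on that ball.

Let $w$ and $b$ be a random weight and bias. In the integral for $R_0f_\epsilon$, write $\gamma=\lvert\gamma\rvert w$ and rescale the bias by $\lvert\gamma\rvert$. For $\lvert x\rvert\leq1$ only biases in $[-1,1]$ then contribute, and we find
\[
R_0f_\epsilon(x)=\E\,g_1(w,b)R_0\phi_{w,b}(x),\qquad\lvert g_1\rvert\leq2n\sup\lvert g\rvert.
\]
So on the unit ball $\tilde f$ differs from $\E\,g_1\phi_{w,b}$ by an affine function whose coefficients are at most $(Nn/\delta)^C$. From $\rho(t)-\rho(-t)=t$ and the symmetry of $(w,b)$ we get
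\[
(y\mid x)+t=\E\bigl(2n(y\mid w)-6tb\bigr)\phi_{w,b}(x)\qquad(y\in\R^n,\ t\in\R).
\]
Thus $\tilde f=\E\,g_2\phi_{w,b}$ on the unit ball, with $\lvert g_2\rvert\leq(Nn/\delta)^C$.

Take $a_j=g_2(w_j,b_j)/m$. Symmetrization and the contraction principle give, as in \cite{rahimi},
\[
\E\sup_{\lvert x\rvert\leq1}\lvert F(x)-\tilde f(x)\rvert\leq C\sup\lvert g_2\rvert/\sqrt m.
\]
For $m\geq(Nn/\delta)^C$ the error is at most $\delta/8$ with probability at least $\frac12$, and then $\pm F\geq\delta/4$ on $X^\pm$. Using $\lceil\log_2(1/\eta)\rceil$ independent blocks of neurons finishes the proof.
\end{proof}

\begin{rem}
It is essential that \emph{both} classes consist of few balls. Let $n=N^3$ and split the coordinates into $N$ equal blocks. For $y\in\{0,1\}^n$, let $y^i$ agree with $y$ on block $i$ and vanish elsewhere. The ball $\B[\frac12\mathbf 1-y^i,\sqrt{n/4+1}]$ contains exactly those $x\in\{0,1\}^n$ with $(x\mid y^i)=0$, and the other points of the cube are at least $c/\sqrt n$ away from it. Suppose that, for each $y$, $m$ fully random neurons separate these $N$ balls from the rest of the cube with probability at least $\frac12$. Then some $m(n+1)$ neurons do so for all $2^n$ choices of $y$. But Razborov and Sherstov \cite{razborov} proved that a matrix whose $(x,y)$ entry is positive when some $(x\mid y^i)$ vanishes, and negative otherwise, has rank at least $2^{cN}$. So $m\geq2^{cN}/(n+1)$.
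\end{rem}

\section{Discussion}\label{sec:discussion}

We return to the suggestion of \cite{schavemaker} that partly random layers might combine the advantages of random and learned ones. For equal balls this holds, provided that the learned part is the biases. By Theorem~\ref{thm:biases}, no width depending only on $N$ and $n$ suffices when the biases are random, whether the unit weights are random or learned. By Theorem~\ref{thm:weights}, learning the biases makes $(Nn)^C$ suffice. Learning the weights as well can save only a polynomial factor in the worst case, since $N-2$ neurons are needed regardless.

The theorems also locate the advantage. Theorem~\ref{thm:fully} shows that fully random layers already cope with high dimension at polynomial cost, even for balls that a random hyperplane separates with exponentially small probability. What learned biases remove is the dependence on the gap. Their positions recall \cite{schavemaker}: the best single hyperplane passes through a cone vertex, and ours pass at roughly log-uniform distances from the cone vertices.

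The case $\kappa=1$ is a statement about robustness. Given $N$ labeled points, no classifier can be correct on balls around them of radius larger than half the distance between the classes. Theorem~\ref{thm:weights} attains exactly this radius with one hidden layer of polynomial width, whose weights are fixed before the data are seen. The robust memorization networks of \cite{yu,egosi,kim} are far smaller, but they are deep and fully learned. They also ask for a constant output on each ball, whereas we ask for a constant sign.

We have made no attempt to optimize $C$, and the value our proof gives is large. We also prove only that good biases and coefficients exist, not that gradient descent finds them. One natural next question concerns the ratio $\kappa$. The four balls that force width $c\kappa^{1/14}$ on random weights are separated by four neurons with a common learned weight. We do not know whether a fully learned layer of width $N^C$ separates every configuration of $N$ balls.

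\end{document}
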